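\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\XX}{\mathbb X}
\newcommand{\Sp}{\mathbb S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}

\title{Minimax rates for sparse partial linear models with nonparametric components of any smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse linear part of a partial linear model can be estimated as if the nonparametric part were known, provided that the nuisance functions are smooth and the data are not split too finely. We determine what happens without these provisos. For a uniformly distributed nonparametric covariate and H\"older nuisance functions of any smoothness, we find the minimax squared error up to logarithmic factors. The result covers growing sparsity and any number of machines, each with its own nuisance functions. On one machine the rate has six regimes, and it can be polynomially smaller than the sparsity times the rate for a single coefficient. In particular, the classical smoothness barrier for root-$n$ estimation disappears once the sparsity exceeds an explicit power of the sample size. The optimal estimator corrects the bias at each resolution only in the directions in which the covariates are confounded at that resolution. We also obtain the critical number of machines, a polynomial-time estimator, and a low-degree lower bound indicating that the minimax rate is sometimes computationally out of reach.
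\end{abstract}

\section{Introduction}
Partial linear models (PLM) combine a linear term, which carries the effects of interest, with an unspecified function of the remaining covariates (Robinson, 1988; Speckman, 1988). One observes $N$ independent copies of $(Y,X,T)$, where $X\in\RR^p$, $T$ is $q$-dimensional, and
\begin{equation}\label{model}
Y=X'\bbeta^*+f^*(T)+\epsilon,\qquad g^*(T):=\EE[X|T].
\end{equation}
In the sparse setting $\bbeta^*$ has at most $s$ nonzero entries. If $f^*$ were known, the minimax squared error would be of order $s\log(ep/s)/N$ (Raskutti et al., 2011). We call this the oracle rate. Much of the literature asks when the oracle rate survives our ignorance of $f^*$. The answer involves the smoothness $\alpha$ of $f^*$ and the smoothness $\gamma$ of $g^*$.

Several sufficient conditions are known. M\"uller and van de Geer (2015), Zhu (2017) and Yu et al.\ (2019) obtained Lasso-type rates for sufficiently regular nuisance functions. Lv and Lian (2017), whose paper is our starting point, split the data among $m$ machines, remove the nonparametric component on each machine, and average debiased estimators. They observed that smoothness, which is invisible in their single-machine rate, enters their bound on $m$. Han et al.\ (2017) used pairwise differences to handle rough $f^*$, and noticed that their bound returns to the oracle rate when $s$ is large enough. None of these results identifies the minimax rate when it exceeds the oracle rate.

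More is known for scalar targets. For closely related functionals, Robins et al.\ (2008, 2009) showed that root-$N$ estimation requires $\alpha+\gamma\ge q/2$. Below this barrier the optimal squared error is $N^{-4(\alpha+\gamma)/(2\alpha+2\gamma+q)}$ when the law of $T$ is known or sufficiently smooth. Gu et al.\ (2026) and Hu and Simchi-Levi (2026) study the best accuracy available from black-box learners, again for one coefficient. The scalar theory does not settle the vector problem, because a single function $f^*$ has to confound all the coefficients at once.

Our first contribution is the minimax rate for the whole vector, up to logarithmic factors, for all $\alpha$, $\gamma$ and $m$ and every polynomial order of sparsity. For example, take $m=1$ and $q=5$, and let $f^*$ and the coordinates of $g^*$ be Lipschitz. One coefficient then costs $N^{-8/9}$, but $s$ coefficients cost only
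$$
s/N+s^{5/9}N^{-8/9}.
$$
The oracle rate therefore holds above $s=N^{1/4}$ and fails below it. Balancing bias and variance at a single bandwidth reaches the oracle rate only at $s=N^{3/5}$. In the smooth case, the same theorem gives the critical number of machines when each machine has its own nuisance functions.

Our second contribution concerns computation. The gain over a single bandwidth comes from locating the principal directions of $g^*$ at each resolution, which is a form of sparse principal component analysis. We give a polynomial-time estimator that is minimax in part of the parameter range. When it is not, and $p\ge s^2$, we prove a matching lower bound for low-degree polynomial tests.

Some ingredients are borrowed. Our pair statistics are versions of the second-order statistics of Robins et al.\ (2008). The polynomial-time estimator uses the diagonal screening of Johnstone and Lu (2009) and a variant of the selector of Cand\`es and Tao (2007). Spectral corrections for latent confounders appear in \'Cevid et al.\ (2020), where they act on the design matrix as a whole. The low-degree method is that of Hopkins (2018) and Kunisky et al.\ (2019), and was applied to sparse principal components by Ding et al.\ (2019).

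Section 2 defines the rate and the estimators, and Section 3 states the main results. Section 4 gives the bounds on which the analysis of both estimators rests. Section 5 contains the proofs and Section 6 concludes. Two probabilistic lemmas are proved in the Appendix.

\medskip
{\bf Notations}. We write $[m]=\{1,\dots,m\}$, $L=\log(ep/s)$ and $\ell=\log N$. The symbol $\|\cdot\|_2$ denotes the Euclidean, spectral or $L_2$ norm, $\|\cdot\|_F$ the Frobenius norm, and $\|V\|_{\psi_2}=\inf\{t>0:\EE e^{V^2/t^2}\le2\}$. The set of $2s$-sparse vectors in the unit ball of $\RR^p$ is $\Sp$. Positive constants $c,C$ may change from line to line. They depend only on $q,\alpha,\gamma$ and the constants $C_0,\Lambda_{\min},\eta$ of Section 3. Throughout, $N$ exceeds a constant of the same kind.

\section{Background and The Proposed Estimator}

\subsection{Resolutions and the rate function}
Each observation is allocated to one of $m$ machines uniformly at random, and we record the machine as part of $T$. Thus $T$ takes values in $\mathcal T=[m]\times[0,1]^q$, and $n=N/m\ge1$ is the expected local sample size. A function on $\mathcal T$ is a list of $m$ unrelated functions on the cube. The case $m=1$ is the ordinary PLM. We write $\|f\|_{(\alpha)}$ for the usual H\"older norm of order $\alpha$, which includes the supremum norm, maximized over the $m$ cubes.

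Put $a=\alpha/q$ and $b=\gamma/q$. Let $\Lambda\ge1$ be the squared smoothness radius of $g^*$, specified in Assumption C below. For real $k\ge n$ define
$$
M(k)=\frac{Nn}{k},\qquad \rho(k)=k^{-a},\qquad \tau(k)=\min\{1,\Lambda k^{-2b}\},
$$
and for $D\ge s$ set
\begin{equation}\label{rate}
\Psi_D=\max_{k\ge n}\ \min\left\{\frac{s}{M(k)},\ \ \rho(k)^2\tau(k),\ \ \rho(k)\sqrt{\frac{\tau(k)+D\rho(k)^2}{M(k)}}\right\}.
\end{equation}
When $M(k)\le1$ the middle term is the smallest, and it decreases in $k$. So the maximum is attained in $[n,Nn]$.

If each cube is cut into $k$ cells, about $M(k)$ pairs of observations share a cell. The three terms in \eqref{rate} are the costs of three ways to treat the confounding at this resolution. One can estimate it in every direction, ignore it, or estimate it only in the principal directions of $g^*$. The parameter $D$ measures the cost of finding those directions.

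Let $k_0$ be the least integer power of $2^q$ with $k_0\ge n$, and let $k_j=2^{qj}k_0$. Write $M_j,\rho_j,\tau_j$ for the values at $k_j$. At level $j$, cut each cube into $k_j$ congruent dyadic cells. Let $\Pi_j$ be the $L_2$ projection onto the functions of $T$ that are polynomials of degree at most $\lceil\max(\alpha,\gamma)\rceil$ on each cell, and put $\Delta_j=\Pi_{j+1}-\Pi_j$. For functions $V,W$ of one observation, define
$$
\mathcal E_j(V,W)=\EE[(V-\Pi_jV)(W-\Pi_jW)]=\EE[VW]-\EE[(\Pi_jV)(\Pi_jW)].
$$
Let $\Sigma_j=\mathcal E_j(X,X')$ and $\bar z_j=\mathcal E_j(X,Y-X'\bbeta^*)$, computed entrywise. The projections are nested, $\Pi_jX=\Pi_jg^*$, and we will assume $\EE[\epsilon|X,T]=0$. Hence
\begin{equation}\label{ident}
\begin{gathered}
\bar z_j=\EE[(g^*-\Pi_jg^*)(f^*-\Pi_jf^*)],\qquad
\bar z_j-\bar z_{j+1}=\EE[(\Delta_jg^*)(\Delta_jf^*)],\\
G_j:=\Sigma_j-\Sigma_{j+1}=\EE[(\Delta_jg^*)(\Delta_jg^*)'].
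\end{gathered}
\end{equation}
The vector $\bar z_j$ is the bias of the normal equations at level $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
|w'(\bar z_j-\bar z_{j+1})|\le\|\Delta_jf^*\|_2\,(w'G_jw)^{1/2},\qquad w\in\RR^p.
\end{equation}
So the bias contributed by level $j$ lies in an ellipsoid whose shape can be learned from the covariates. The ellipsoid has few long axes, because $G_j$ has small trace.

\subsection{The debiased estimator}
For $t,t'$ in the same cell of level $j$, let $\kappa_j(t,t')=\sum_i\phi_i(t)\phi_i(t')$. Here $\{\phi_i\}$ is a basis of the polynomials above, orthonormal for the uniform law on that cell. By rescaling, $|\kappa_j|\le C$.

Split the sample into two halves. In either half, take the first two observations $Z_1,Z_2$ from every level-$j$ cell that contains at least two. Let $\widehat{\mathcal E}_j(V,W)$ be the average over these cells of
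\begin{equation}\label{pair}
V(Z_1)W(Z_1)-\tfrac12\kappa_j(T_1,T_2)\big\{V(Z_1)W(Z_2)+V(Z_2)W(Z_1)\big\},
\end{equation}
or zero if there is no such cell. The first half gives $\tilde\Sigma_j=\widehat{\mathcal E}_j(X,X')$ and $\tilde G_j=\tilde\Sigma_j-\tilde\Sigma_{j+1}$. The second half gives $\hat\Sigma_j=\widehat{\mathcal E}_j(X,X')$ and $z_j(\bbeta)=\widehat{\mathcal E}_j(X,Y-X'\bbeta)$.

Fix $D$ and write $\Psi=\Psi_D$. Define
$$
J=\min\{j\ge0:\rho_j^2\tau_j\le\ell^2\Psi\},\qquad
j_0=J\wedge\min\{j\ge0:s/M_j>\Psi\},\qquad
\lambda_j=\frac{\ell\Psi}{\rho_j^2}.
$$
Given maps $\pi_j:\Sp\to\RR^p$ built from the first half, the debiased score in direction $v\in\Sp$ is
\begin{equation}\label{score}
\Phi(v,\bbeta)=v'z_{j_0}(\bbeta)-\sum_{j=j_0}^{J-1}\pi_j(v)'\{z_j(\bbeta)-z_{j+1}(\bbeta)\}.
\end{equation}
The choices $\pi_j(v)=0$ and $\pi_j(v)=v$ give the scores of the single levels $j_0$ and $J$. We use two intermediate choices.

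\medskip
{\bf The net estimator} ($D=s$). Let $\mathcal N_j$ be a maximal subset of $\Sp$ whose distinct points satisfy $(u-v)'\tilde G_j(u-v)>\lambda_j$. It is finite by compactness. Choose $\pi_j(v)\in\mathcal N_j$ with $(v-\pi_j(v))'\tilde G_j(v-\pi_j(v))\le\lambda_j$. Let $\hat\bbeta$ minimize $\sup_{v\in\Sp}|\Phi(v,\bbeta)|$ over $s$-sparse $\bbeta$, up to an error $1/N$.

\medskip
{\bf The spectral estimator} ($D=\min(p,s^2)$). Let $S_j=[p]$ if $p\le s^2$, and $S_j=\{i:(\tilde G_j)_{ii}>\lambda_j/s\}$ otherwise. Take the eigenvectors of the $S_j\times S_j$ block of $\tilde G_j$ whose eigenvalues exceed $\lambda_j$, and pad them with zeros. Let $\pi_j$ be the orthogonal projection onto their span. For a tolerance $t>0$, let
\begin{equation}\label{dantzig}
\check\bbeta\in\arg\min\Big\{\|\bbeta\|_1:\ \sup_{v\in\Sp}|\Phi(v,\bbeta)|\le t\Big\},
\end{equation}
with $\check\bbeta=0$ if the constraint is infeasible. Here $\Phi$ is linear in $v$. The constraint bounds the Euclidean norm of the $2s$ largest entries of an affine function of $\bbeta$, so \eqref{dantzig} is a convex program solvable in polynomial time.

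\medskip
Only pairs of observations on the same machine are used. Both estimators can thus be computed after one round of communication, with $O(p^2\ell)$ numbers per machine.

\section{Theoretical Results}
Fix $q\ge1$, $\alpha,\gamma>0$, $C_0\ge3$, $0<\Lambda_{\min}\le1/2$ and $0<\eta<1$.

\medskip
{\bf Assumption A} (Model). The vector $\bbeta^*$ is $s$-sparse, $T$ is uniform on $\mathcal T$, $\EE[\epsilon|X,T]=0$ and $\|\epsilon\|_{\psi_2}\le C_0$.

{\bf Assumption B} (Covariates). For all $v\in\RR^p$, $\|v'X\|_{\psi_2}\le C_0\|v\|_2$. With $X_T=X-g^*(T)$, we have $\EE[X_TX_T']\succeq\Lambda_{\min}\II$.

{\bf Assumption C} (Smoothness). We have $\|f^*\|_{(\alpha)}\le1$, and $\|v'g^*\|_{(\gamma)}\le\sqrt\Lambda\|v\|_2$ for every $s$-sparse $v$. We say that C$^+$ holds if the second bound is true for all $v$.

{\bf Assumption D} (Dimensions). $1\le s\le N^{1-\eta}$ and $s\le p\le N^{1/\eta}$.

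\medskip
The radius $\Lambda$ may depend on $N$. Taking $\Lambda=1$ in C$^+$ gives a H\"older analogue of Assumption C(ii) of Lv and Lian (2017). If one only assumes that each coordinate satisfies $\|g_i^*\|_{(\gamma)}\le1$, then Assumption C holds with $\Lambda=s$. The covariance of $X_T$ is unknown, and its inverse need not be sparse.

Let $\mathcal P$ be the class of laws satisfying A--C. The minimax squared error is
$$
\mathcal R=\inf\Big\{t:\ \inf_{\bar\bbeta}\ \sup_{P\in\mathcal P}\ \PP\big(\|\bar\bbeta-\bbeta^*\|_2^2>t\big)\le\tfrac14\Big\},
$$
where $\bar\bbeta$ ranges over all estimators with access to all the data.

\begin{thm}\label{main}
Under Assumption D,
$$
c\Big(\frac{sL}{N}+\frac{\Psi_s}{\ell^2}\Big)\ \le\ \mathcal R\ \le\ C\Big(\frac{sL}{N}+\ell^3\Psi_s\Big).
$$
More precisely, for every $P\in\mathcal P$ and $1\le x\le\ell$, the net estimator satisfies
$$
\|\hat\bbeta-\bbeta^*\|_2^2\le C\{(sL+x)/N+\ell^3\Psi_s\}
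$$
with probability at least $1-e^{-x}-1/N$. The lower bound holds already for the subclass in which $X_T$, $\epsilon$ and $T$ are independent, $X_T$ and $\epsilon$ are Gaussian, and $g^*$ has at most $s$ nonzero coordinates, each with $\|g_i^*\|_{(\gamma)}^2\le\Lambda/s$.
\end{thm}

By the last sentence, the same bounds hold under C$^+$. With $\Lambda=s$ they also hold under coordinatewise smoothness. We make that case explicit on one machine.

\begin{cor}\label{one}
Let Assumption D hold with $m=1$ and $\Lambda=s$, and put $\sigma=a+b$. Up to powers of $\log N$, the error $\mathcal R$ equals
\begin{multline}\label{six}
\frac sN+\min\Big\{s^{\frac1{1+2\sigma}}N^{-\frac{4\sigma}{1+2\sigma}},\ N^{-\frac{4a}{1+2a}}\Big\}\\
+\min\Big\{sN^{-\frac{4\sigma}{1+2\sigma}},\ s\,(sN^2)^{-\frac{2\sigma}{1+4b}},\ \Big(\frac{s}{N^2}\Big)^{2a}\Big\}.
\end{multline}
If $\sigma>1/2$, then $\mathcal R\asymp sL/N$. If $\sigma<1/2$, let $s\asymp N^\theta$ for a fixed $\theta$, and put
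$$
\theta^*=\max\left\{\min\Big(\frac{1-2\sigma}{2\sigma},\frac{1-2a}{1+2a}\Big),\ \frac{1-4a}{\max(2\sigma,\,1-2a)}\right\}.
$$
As $N\to\infty$, we have $\mathcal R\asymp sL/N$ when $\theta>\theta^*$, while $\mathcal R$ exceeds $sL/N$ by a power of $N$ when $\theta<\theta^*$.
\end{cor}

At $s=1$, \eqref{six} reduces to the scalar rate quoted in the Introduction. For growing $s$ it is useful to compare it with the bias--variance trade-off at a single resolution, which amounts to deleting the third term of \eqref{rate}. When $\sigma<1/2$, that trade-off reaches the oracle rate only for $\theta\ge1-2a$. The threshold $\theta^*$ is always strictly smaller.

The next corollary includes the smooth case $\alpha=\gamma>q/2$.

\begin{cor}\label{many}
Let Assumption D hold with $a=b>1/4$ and $1\le\Lambda\le s$, and put $m^*=N(s/N)^{1/(4a)}$. Up to powers of $\log N$, the error $\mathcal R$ equals
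$$
\frac sN\Big\{1+\Big(\frac m{m^*}\Big)^{\frac{4a}{1+4a}}\Big\}.
$$
Moreover, $\mathcal R\asymp sL/N$ if $m\le m^*\ell^{-6}$, and $\mathcal R/(sL/N)\to\infty$ if $m\ge m^*\ell^7$.
\end{cor}

For $q=1$ the critical number is $N^{1-1/(4\alpha)}s^{1/(4\alpha)}$, which grows with $s$. The sufficient condition of Lv and Lian (2017) is $m\le N^{2\alpha/(4\alpha+1)}$, obtained with shorter messages of $p$ numbers. Our upper bound applies in particular when all machines share the same nuisance functions. Our lower bound allows these functions to differ, and then holds whatever is communicated.

The net estimator requires an exhaustive search. The spectral estimator does not.

\begin{thm}\label{poly}
Suppose that Assumptions A, B, C$^+$ and D hold, and let $1\le x\le\ell$. Put $\varepsilon^2=(sL+x)/N+\ell^3\Psi_{\min(p,s^2)}$, and take $t=C_1\varepsilon$ in \eqref{dantzig}, with $C_1$ from Proposition \ref{scoreprop}. Then $\|\check\bbeta-\bbeta^*\|_2\le C\varepsilon$ with probability at least $1-e^{-x}-1/N$.
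\end{thm}

This is minimax up to logarithms when $p\asymp s$. It is also minimax up to logarithms for every $p$ when $m=1$ and $a\ge1/4$, since then $s\rho(k)^2M(k)^{-1/2}\le s/N$ for all $k\ge N$. In general there is a gap. In the example of the Introduction, with $p\ge s^2$, the quantity $\Psi_{s^2}$ falls to $s/N$ only at $s=N^{3/5}$. The next result is evidence that such gaps are intrinsic.

\begin{thm}\label{lowdeg}
Suppose that Assumption D holds, $p\ge s^2$ and $\Psi_{s^2}>2\Psi_s$. For each integer $d\ge1$ there are two priors, each giving mass at least $1-1/N$ to laws satisfying A, B and C$^+$, with the following properties.

(i) Under the first prior $\bbeta^*=0$. Under the second, $\|\bbeta^*\|_2^2\ge c\Psi_{s^2}/(d\ell^2)$.

(ii) Condition on $T_1,\dots,T_N$, outside an event of probability $o(1)$, and let $\EE_0,\EE_1$ denote expectations under the two mixtures. Let $F$ be any polynomial of degree at most $d$ in the entries of $X_1,\dots,X_N$, whose coefficients are square-integrable functions of $Y_1,\dots,Y_N$. Then
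$$
|\EE_1F-\EE_0F|\le C\ell^{-1/4}\sqrt{\operatorname{Var}_0F}.
$$
\end{thm}

An estimator with squared error much smaller than $\Psi_{s^2}/(d\ell^2)$ would distinguish the two priors, whereas polynomials of degree $d$ cannot separate them. The theorem concerns this class of statistics. It does not prove hardness for all polynomial-time algorithms.

\section{Estimation of the Debiased Score}
Both upper bounds follow from two propositions. In them, the assumptions are A--D for the net estimator, with C$^+$ added for the spectral estimator.

For $r\ge1$, say that a subset of $\RR^p$ has \emph{complexity at most $r$} if it is covered by the unit balls of at most $e^r$ subspaces, each of dimension at most $r$. Thus $\Sp$ and $(\Sp-\Sp)/2$ have complexity at most $CsL$. Put
$$
r_j=\ell^2\tau_j/\lambda_j .
$$
The first proposition says that $\pi_j$ reduces the complexity of $\Sp$ to order $r_j$, while moving each vector only slightly in the seminorm of \eqref{key}.

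\begin{prop}\label{maps}
With probability at least $1-C\ell N^{-2}$, for every $j_0\le j<J$ the set $\pi_j(\Sp)$ has complexity at most $Cr_j$, and
$$
\sup_{v\in\Sp}\ (v-\pi_j(v))'G_j(v-\pi_j(v))\le C\lambda_j .
$$
\end{prop}

The second says that the score is small at the truth and has the right slope.

\begin{prop}\label{scoreprop}
There is a constant $C_1$ such that, for $1\le x\le\ell$, with probability at least $1-e^{-x}-1/N$,
\begin{gather}
\sup_{v\in\Sp}|\Phi(v,\bbeta^*)|\le C_1\{(sL+x)/N+\ell^3\Psi\}^{1/2},\label{small}\\
\sup_{u,v\in\Sp}\big|\Phi(u,\bbeta^*)-\Phi(u,\bbeta^*+v)-u'\Sigma_Jv\big|\le C\ell^{-1/2}.\label{slope}
\end{gather}
\end{prop}

\section{Proofs}

\subsection{Bounds at a single level}
We begin with the consequences of the tuning. The first two terms of \eqref{rate} and Assumption D give $\Psi\le\{s/(Nn)\}^{2a/(1+2a)}\le N^{-c}$. We have $M_0>2^{-q}N$, and $s/M_{j_0-1}\le\Psi$ if $j_0>0$. Hence
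\begin{equation}\label{base}
s/M_{j_0}\le2^q(s/N+\Psi)\le N^{-c}.
\end{equation}
For $j_0\le j<J$ we have $s/M_j>\Psi$ and $\rho_j^2\tau_j>\ell^2\Psi$. So the third term of \eqref{rate} at $k_j$ is at most $\Psi$. These three facts give
\begin{equation}\label{tune}
\sqrt{\frac D{M_j}}\le\frac{\lambda_j}{\ell},\qquad
\lambda_j\le\frac{\tau_j}{\ell},\qquad
\ell^3\le r_j\le\ell\Psi M_j\le\ell s .
\end{equation}
In particular $M_j\ge D\ell^4$ for $j_0\le j<J$, and $M_j\ge cs\ell^4$ for $j_0\le j\le J$. It follows that $J\le C\ell$ and $mk_J\le N^2$. Since $\lambda_j$ increases geometrically,
\begin{equation}\label{sumlam}
\sum_{j=j_0}^{J-1}\lambda_j\le C/\ell .
\end{equation}

\begin{lem}\label{approx}
For $j\le J$ and $v\in\Sp$, we have $\|\Delta_jf^*\|_2\le C\rho_j$ and $|v'\bar z_j|\le C\rho_j\sqrt{\tau_j}$. For $j<J$ and $|S|\le2s$,
\begin{equation}\label{trace}
\sum_{i\in S}(G_j)_{ii}\le C\ell\tau_j .
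\end{equation}
Under C$^+$, \eqref{trace} also holds for $S=[p]$.
\end{lem}

\begin{proof}
For $t$ in a cell $Q$ we have $\Pi_jV(t)=\EE[\kappa_j(t,T)V\mid T\in Q]$. Thus $\Pi_j$ is bounded in the supremum norm, and it reproduces polynomials. A vector in $\Sp$ is a sum of two $s$-sparse vectors of norm at most one. Taylor's theorem therefore gives
$$
\|f^*-\Pi_jf^*\|_\infty\le C\rho_j,\qquad \|v'(g^*-\Pi_jg^*)\|_\infty\le C\sqrt\Lambda\,k_j^{-b}.
$$
Also $\|v'(g^*-\Pi_jg^*)\|_2\le\|v'X\|_2\le C$. The first two claims now follow from \eqref{ident}.

Next, $\EE[\exp\{(v'X)^2/C_0^2\}\mid T\in Q]\le2/\PP(T\in Q)\le2N^2$. Jensen's inequality gives $|v'\Pi_jg^*(t)|\le C\sqrt\ell$ for $j\le J$. Hence, for $j<J$ and every $t$,
$$
|v'\Delta_jg^*(t)|^2\le C\min\{\ell,\Lambda k_j^{-2b}\}\le C\ell\tau_j .
$$
For each fixed $t$, maximize over unit vectors $v$ supported on $S$. Integrating in $t$ then proves \eqref{trace}. Under C$^+$ the same bounds hold for every unit vector.
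\end{proof}

{\bf Proof of Proposition \ref{maps}}. We apply Lemma \ref{conc} of the Appendix to the first half of the sample, at levels $j$ and $j+1$. Each application uses a complexity bound of at least $2\ell$, so it fails with probability at most $2N^{-2}$. There are at most $C\ell$ applications.

Consider the net estimator. Lemma \ref{conc} and \eqref{tune} give
$$
\sup_{w\in\Sp-\Sp}|w'(\tilde G_j-G_j)w|\le C\sqrt{s\ell/M_j}\le\lambda_j/2 .
$$
This proves the approximation bound. It also shows that distinct points of $\mathcal N_j$ satisfy $(u-v)'G_j(u-v)\ge\lambda_j/2$. Let $\zeta\sim N(0,G_j)$. By Sudakov's minoration and \eqref{trace},
$$
c\sqrt{\lambda_j\log|\mathcal N_j|}\le\EE\max_{|S|\le2s}\|\zeta_S\|_2
\le C\sqrt{\ell\tau_j}\ \EE\max_{i\in[p]}\frac{|\zeta_i|}{\sqrt{(G_j)_{ii}}}\le C\ell\sqrt{\tau_j},
$$
with the convention $0/0=0$. Hence $\log|\mathcal N_j|\le Cr_j$.

Now consider the spectral estimator. Suppose first that $p>s^2$, so that $D=s^2$. Lemma \ref{conc} for the coordinate vectors gives
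$$
\max_i|(\tilde G_j-G_j)_{ii}|\le C\sqrt{\ell/M_j}\le\lambda_j/(2s).
$$
Thus $(G_j)_{ii}\le3\lambda_j/(2s)$ for $i\notin S_j$. Moreover, $S_j$ lies in the deterministic set $S_j^*=\{i:(G_j)_{ii}>\lambda_j/(2s)\}$. By \eqref{trace} and \eqref{tune}, $|S_j^*|\le Csr_j/\ell\le CD$. If instead $p\le s^2$, put $S_j^*=[p]$, so that $|S_j^*|=D$.

In both cases, Lemma \ref{conc} for the unit ball of $\RR^{S_j^*}$ shows that the $S_j\times S_j$ block of $\tilde G_j-G_j$ has spectral norm at most $C\sqrt{(D+\ell)/M_j}\le\lambda_j/2$. Every unit vector $u$ in the range of $\pi_j$ therefore has $u'G_ju\ge\lambda_j/2$. So the rank of $\pi_j$ is at most $2\tr(G_j)/\lambda_j\le Cr_j$.

Finally, write $v-\pi_j(v)=u+w$, where $w$ is the restriction of $v$ to the complement of $S_j$. Then $\|u\|_2\le1$, and $u$ is spanned by eigenvectors of the block of $\tilde G_j$ with eigenvalues at most $\lambda_j$. Hence $u'G_ju\le3\lambda_j/2$. Also $w'G_jw\le\|w\|_1^2\cdot3\lambda_j/(2s)\le3\lambda_j$. \hfill$\Box$

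\subsection{Proof of the upper bounds}
{\bf Proof of Proposition \ref{scoreprop}}. Condition on the first half of the sample, on the event of Proposition \ref{maps}. Put $e_j=z_j(\bbeta^*)-\bar z_j$. All sums below run over $j_0\le j<J$. Telescoping \eqref{score} gives
$$
\Phi(v,\bbeta^*)=v'\bar z_J+\sum_j(v-\pi_j(v))'(\bar z_j-\bar z_{j+1})+v'e_{j_0}-\sum_j\pi_j(v)'(e_j-e_{j+1}).
$$
We bound the four terms uniformly in $v\in\Sp$.

The first is at most $C\ell\sqrt\Psi$, by Lemma \ref{approx} and the definition of $J$. Each summand of the second is at most $C\rho_j\sqrt{\lambda_j}=C\sqrt{\ell\Psi}$, by \eqref{key} and Proposition \ref{maps}. For the third, Lemma \ref{conc} with complexity $CsL+x$ and \eqref{base} give the bound
$$
C\sqrt{(sL+x)/M_{j_0}}\le C\{(sL+x)/N+\ell\Psi\}^{1/2},
$$
except with probability $e^{-x}+N^{-2}$. Each summand of the fourth is at most $C\sqrt{r_j/M_j}\le C\sqrt{\ell\Psi}$, by Lemma \ref{conc} applied to $\pi_j(\Sp)$. There are at most $C\ell$ levels, so \eqref{small} follows.

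Since $z_j(\bbeta^*)-z_j(\bbeta^*+v)=\hat\Sigma_jv$, the expression inside the absolute value in \eqref{slope} equals
$$
\sum_j(u-\pi_j(u))'G_jv+u'(\hat\Sigma_{j_0}-\Sigma_{j_0})v-\sum_j\pi_j(u)'(\hat\Sigma_j-\hat\Sigma_{j+1}-G_j)v .
$$
We have $\sum_jv'G_jv\le\EE(v'X)^2\le C$. By the Cauchy--Schwarz inequality and \eqref{sumlam}, the first sum is at most $C(\sum_j\lambda_j)^{1/2}\le C\ell^{-1/2}$. The sets $\Sp$ and $\pi_j(\Sp)$ have complexity at most $Cs\ell$. By Lemma \ref{conc}, the other two terms are at most
$$
C\sqrt{s\ell/M_{j_0}}+C\sum_j\sqrt{s\ell/M_j}\le N^{-c}+C\sum_j\lambda_j\le C/\ell .
$$
Apart from the term $e^{-x}$, all the failure probabilities add up to at most $C\ell N^{-2}\le1/N$. \hfill$\Box$

\medskip
{\bf Proof of the upper bound in Theorem \ref{main}}. Note that $\Sigma_J\succeq\EE[X_TX_T']\succeq\Lambda_{\min}\II$. Let $w=\hat\bbeta-\bbeta^*$, which we may assume nonzero. Then $v=w/\|w\|_2\in\Sp$. The score is affine in $\bbeta$, so \eqref{slope} gives
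$$
\tfrac12\Lambda_{\min}\|w\|_2\le\Phi(v,\bbeta^*)-\Phi(v,\hat\bbeta)\le2\sup_{u\in\Sp}|\Phi(u,\bbeta^*)|+1/N .
$$
Now apply \eqref{small}. Taking $x=2$ gives the bound on $\mathcal R$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{poly}}. By \eqref{small}, $\bbeta^*$ is feasible in \eqref{dantzig}. Hence $w=\check\bbeta-\bbeta^*$ satisfies $\|w\|_1\le2\sqrt s\|w\|_2$. Sort its entries by magnitude and cut them into blocks of size $2s$. The Euclidean norms of the blocks add up to at most $\|w\|_2+\|w\|_1/\sqrt{2s}\le3\|w\|_2$. So $w$ lies in $3\|w\|_2$ times the convex hull of $\Sp$. For the spectral estimator the expression in \eqref{slope} is bilinear in $(u,v)$. Therefore
$$
(\Lambda_{\min}-9C\ell^{-1/2})\|w\|_2^2\le\Phi(w,\bbeta^*)-\Phi(w,\check\bbeta)\le6t\|w\|_2 ,
$$
which proves the theorem. \hfill$\Box$

\subsection{Proof of the lower bound}\label{lower}
We construct priors under which a single observation carries no information about $\bbeta^*$. The divergence between two such priors is then controlled by the number of nearby pairs.

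\medskip
{\bf A random field}. Let $k\in[n,Nn]$ and $h=k^{-1/q}$, and write $M,\rho,\tau$ for the values at $k$. Choose a smooth $\varphi$ supported in $(-1,1)^q$ with $\sum_{\nu\in\mathbb Z^q}\varphi(t-\nu)^2=1$. Independently on each cube, define
$$
\xi(t)=\sum_\nu\zeta_\nu\,\varphi(t/h-\nu),
$$
with independent standard normal $\zeta_\nu$. We call $\xi$ a standard field. It has unit variance everywhere and involves at most $CN^2$ coefficients. By a union bound on the coefficients, any $s+1$ standard fields, independent or not, all satisfy
\begin{equation}\label{field}
\|\xi\|_\infty\le C\sqrt\ell,\qquad\|\xi\|_{(\alpha)}\le C\sqrt\ell\,k^a,\qquad\|\xi\|_{(\gamma)}\le C\sqrt\ell\,k^b
\end{equation}
with probability at least $1-1/N$.

Given the design, write the covariance matrix of $(\xi(T_i))_{i\le N}$ as $\II+A$. Then $A\succeq-\II$, the diagonal of $A$ vanishes, and $|A_{ii'}|\le1$. Moreover, $A_{ii'}=0$ unless $T_i$ and $T_{i'}$ lie in the same cube within supremum distance $2h$. Given $T_i$, this has probability at most $4^q/(mk)$. Hence
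\begin{equation}\label{frob}
\EE\|A\|_F^2\le4^qN^2/(mk)=4^qM .
\end{equation}

{\bf A family of priors}. Put $\bar\rho^2=c_*\rho^2/\ell$ and $\bar\tau=c_*\tau/\ell$, with $c_*$ a small constant. Let $B\in\RR^{p\times r}$ have at most $s$ nonzero rows, each of squared norm at most $2\bar\tau/s$. Suppose that $B'B=\lambda\II$ with $0\le\lambda\le\bar\tau$. Let $y\in\RR^r$ have norm $\bar\rho$. With $\boldsymbol\xi$ a vector of $r$ independent standard fields, set
\begin{equation}\label{family}
g^*=B\boldsymbol\xi,\qquad f^*=\frac{y'\boldsymbol\xi}{1-\lambda},\qquad\bbeta^*=-\frac{By}{1-\lambda}.
\end{equation}
Take $X_T\sim N(0,\II-BB')$ and $\epsilon\sim N(0,1-\bar\rho^2/(1-\lambda))$, independent of each other, of $T$ and of $\boldsymbol\xi$.

The function $f^*$ and each nonzero $g_i^*$ are multiples of standard fields. For small $c_*$, \eqref{field} implies that $\|f^*\|_{(\alpha)}\le1$, $\|g_i^*\|_{(\gamma)}^2\le\Lambda/s$ and $\sup_t\|g^*(t)\|_2\le1$. So, with prior probability at least $1-1/N$, the law satisfies A, B and C$^+$ and lies in the subclass of Theorem \ref{main}.

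Now integrate out $\boldsymbol\xi$. Given the design, the data are jointly centered Gaussian. For one observation, $\operatorname{Cov}(X)=\II$ and
$$
\operatorname{Cov}(X,Y)=\bbeta^*+\frac{By}{1-\lambda}=0,\qquad
\operatorname{Var}(Y)=\frac{\bar\rho^2-\lambda\bar\rho^2}{(1-\lambda)^2}+\operatorname{Var}(\epsilon)=1 .
$$
Given $T$ and $\boldsymbol\xi$, the means of $X$ and $Y$ are $B\boldsymbol\xi(T)$ and $y'\boldsymbol\xi(T)$. The covariance matrix of the whole sample is therefore
\begin{equation}\label{cov}
\Omega=\II+A\otimes\Gamma,\qquad
\Gamma=\begin{pmatrix}BB'&By\\ y'B'&\bar\rho^2\end{pmatrix}\succeq0 .
\end{equation}
Since $\|\Gamma\|_2\le\lambda+\bar\rho^2\le1/2$, we have $\Omega\succeq\II/2$. For two such Gaussian laws, the Kullback--Leibler divergences in the two directions add up to $\frac12\|\Omega_1^{-1/2}(\Omega_1-\Omega_2)\Omega_2^{-1/2}\|_F^2$. Averaging over the design and using \eqref{frob}, the two mixtures satisfy
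\begin{equation}\label{KL}
\mathrm{KL}\le CM\|\Gamma_1-\Gamma_2\|_F^2 .
\end{equation}

We apply Lemma \ref{fano} of the Appendix three times. Each time it gives an error probability of at least $1/3$. Discarding the prior mass outside the subclass leaves at least $1/3-1/N>1/4$. Below, $c'$ is a sufficiently small constant.

\medskip
{\bf Known confounding directions}. Let $1\le r\le s$ and $\lambda=\min\{\bar\tau/r,\ c'r/(M\bar\rho^2)\}$. Let the columns of $B$ be constant on $r$ disjoint blocks of $\lfloor s/r\rfloor$ coordinates and zero elsewhere, with squared norm $\lambda$. Each row has squared norm at most $2r\lambda/s\le2\bar\tau/s$. Take $y=\bar\rho\,\omega/\sqrt r$ for $\omega\in\{\pm1\}^r$.

By \eqref{KL}, the pairwise divergences are at most $CM\lambda\bar\rho^2\le Cc'r$. Two coefficient vectors are at squared distance at least $4\lambda\bar\rho^2/r$ times the Hamming distance of their indices. Hence $\mathcal R\ge c\min\{\bar\rho^2\bar\tau/r,\ r/M\}$. Choosing $r=\min\{s,\lceil(M\bar\rho^2\bar\tau)^{1/2}\rceil\}$ gives
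\begin{equation}\label{visible}
\mathcal R\ge c\min\big\{s/M,\ \bar\rho^2\bar\tau,\ \bar\rho\sqrt{\bar\tau/M}\big\}.
\end{equation}

{\bf An unknown confounding direction}. Use a single field, with $y=\bar\rho$. For $\omega\in\{\pm1\}^s$, let $B$ be the vector $\sqrt{\lambda/s}\,\omega$ padded with zeros, where
$$
\lambda=\min\big\{\bar\tau,\ c's/(M\bar\rho^2),\ c'\sqrt{s/M}\big\}.
$$
The pairwise divergences are at most $CM(\lambda^2+\lambda\bar\rho^2)\le Cc's$. The squared distances are at least $4\lambda\bar\rho^2/s$ times the Hamming distances. Hence
\begin{equation}\label{hidden}
\mathcal R\ge c\min\big\{s/M,\ \bar\rho^2\bar\tau,\ \bar\rho^2\sqrt{s/M}\big\}.
\end{equation}
At a maximizer $k$ in the definition of $\Psi_s$, the larger of the bounds \eqref{visible} and \eqref{hidden} is at least $c\Psi_s/\ell^2$.

\medskip
{\bf The oracle term}. Take $f^*=0$, $g^*=0$ and standard normal $X$ and $\epsilon$. Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates, and put $H=2\lfloor p/s\rfloor$. Let $\bbeta^*$ have exactly one nonzero entry in each block, equal to $\pm\sqrt{c'\log H/N}$. These vectors are indexed by $[H]^s$, and the pairwise divergences are at most $2c's\log H$. Since $\log H\ge cL$, Lemma \ref{fano} gives $\mathcal R\ge csL/N$. This completes the proof of Theorem \ref{main}. \hfill$\Box$

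\subsection{Proof of Theorem \ref{lowdeg}}
Let $k\in[n,Nn]$ attain $\Psi_{s^2}$. Then $\tau\le s^2\rho^2$, since otherwise $\Psi_{s^2}\le\sqrt2\,\Psi_s$. Use \eqref{family} with a single field and $y=\bar\rho$. The first prior has $B=0$. The second has $B=\sqrt\lambda\,u$, where $\sqrt s\,u$ is the indicator of a uniformly random $s$-subset of $[p]$ and
$$
\lambda=\min\Big\{\bar\tau,\ \frac{s}{d\ell M\bar\rho^2},\ \frac{s}{d\ell\sqrt M}\Big\}.
$$
Under the second prior $\|\bbeta^*\|_2^2\ge\lambda\bar\rho^2\ge c\Psi_{s^2}/(d\ell^2)$, which proves (i).

Given $T_i$, the number of nonzero entries in row $i$ of $A$ is dominated by a binomial variable with mean at most $4^qn/k\le4^q$. By a union bound, and by Markov's inequality with \eqref{frob},
$$
\|A\|_2\le C\ell,\qquad\|A\|_F^2\le\sqrt\ell\,M
$$
with probability $1-o(1)$. Fix such a design.

Let $\XX$ be the $N\times p$ covariate matrix and $\bY$ the response vector. By \eqref{cov}, $\bY$ has the same law under both mixtures. Under the first, $\XX$ is standard Gaussian and independent of $\bY$. Under the second, given $u$, only the conditional law of $\XX u$ changes. So the likelihood ratio given $u$ is $\mathcal L(\XX u,\bY)$, for a function $\mathcal L$ that does not depend on $u$.

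For $0\le\chi\le1$, let $\Omega_\chi$ be the covariance \eqref{cov} with $B=\sqrt{\chi\lambda}\,u$, and put $E_\chi=\Omega_0^{-1/2}(\Omega_\chi-\Omega_0)\Omega_0^{-1/2}$. Since $\lambda,\bar\rho^2\le c_*/\ell$, we have $\|E_\chi\|_2\le1/2$ for small $c_*$. The second moment of the likelihood ratio of $N(0,\Omega_\chi)$ to $N(0,\Omega_0)$ is
\begin{equation}\label{second}
\det(\II-E_\chi^2)^{-1/2}\le\exp\|E_\chi\|_F^2\le\exp\big\{C\sqrt\ell\,M(\chi^2\lambda^2+\chi\lambda\bar\rho^2)\big\}.
\end{equation}
In particular $\mathcal L$ is square integrable. Expand $\mathcal L=\sum_{i\ge0}\mathcal L_i$ by Hermite degree in its first argument, and put $c_i=\EE_0\mathcal L_i^2$. Here $\mathcal L_0=1$, because the law of $\bY$ is unchanged.

Replace $\XX u$ by $\sqrt\chi\,\XX u$ plus independent $N(0,(1-\chi)\II)$ noise. This turns $\Omega_1$ into $\Omega_\chi$, and it multiplies $\mathcal L_i$ by $\chi^{i/2}$. Hence the left side of \eqref{second} equals $\sum_ic_i\chi^i$.

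Let $\tilde u$ be an independent copy of $u$. By orthogonality of the Hermite polynomials, $\EE_0[\mathcal L_i(\XX u,\bY)\mathcal L_i(\XX\tilde u,\bY)]=c_i(u'\tilde u)^i$. Terms of degree above $d$ are orthogonal to $F$. The Cauchy--Schwarz inequality thus gives
$$
|\EE_1F-\EE_0F|^2\le\operatorname{Var}_0(F)\sum_{i=1}^dc_i\,\EE(u'\tilde u)^i .
$$
The overlap $s\,u'\tilde u$ is hypergeometric, with $i$th factorial moment at most $(s^2/p)^i\le1$. Its $i$th moment is therefore at most the number of partitions of $[i]$, which is at most $i^i$. With $\chi=\min(1,d/s)$, we get $\EE(u'\tilde u)^i\le\chi^i$ for $i\le d$. By \eqref{second} and the choice of $\lambda$, the last sum is at most $\exp(C\ell^{-1/2})-1$. This proves (ii). \hfill$\Box$

\subsection{Proofs of the corollaries}
{\bf Proof of Corollary \ref{one}}. Here $M(k)=N^2/k$, and the middle term of \eqref{rate} is $w(k)=\min\{k^{-2a},sk^{-2\sigma}\}$. Within a factor $\sqrt2$, the quantity $\Psi_s$ is the larger of
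$$
V_1=\max_{k\ge N}\min\Big\{\frac{sk}{N^2},\,w(k),\,\frac{\sqrt{kw(k)}}N\Big\},\qquad
V_2=\max_{k\ge N}\min\Big\{\frac{sk}{N^2},\,w(k),\,\frac{\sqrt s\,k^{1/2-2a}}N\Big\}.
$$
If $\sigma\ge1/2$, then $\Psi_s\le sN^{-2\sigma}$, and both minima in \eqref{six} are at most $s/N$. This settles that case.

Let $\sigma<1/2$. Then $w(k)$ decreases and $kw(k)$ increases. So $V_1$ is attained where $w(k)=k/N^2$, namely at
$$
k=\min\{N^{2/(1+2a)},\,(sN^2)^{1/(1+2\sigma)}\}\ge N .
$$
Thus $V_1$ equals the first minimum in \eqref{six}.

If $a\ge1/4$, then $V_2$ and the second minimum in \eqref{six} are both at most $\sqrt s/N$. If $a<1/4$, then $V_2$ involves two increasing and two decreasing powers of $k$. The maximum of their minimum over all $k>0$ is the least of the four values at which an increasing power meets a decreasing one. Three of these values appear in the second minimum in \eqref{six}. The fourth, $(s/N^2)^{2a/(1+2a)}$, exceeds $(s/N^2)^{2a}$. The restriction $k\ge N$ lowers the maximum only when that maximum is below $s/N$. This proves \eqref{six}.

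Finally let $s\asymp N^\theta$. The first minimum is $O(s/N)$ exactly when $\theta\ge\min\{(1-2\sigma)/(2\sigma),\,(1-2a)/(1+2a)\}$. The second is $O(s/N)$ exactly when $\theta\ge(1-4a)/\max(2\sigma,1-2a)$. So $\Psi_s$ is polynomially smaller than $s/N$ if $\theta>\theta^*$, and polynomially larger if $\theta<\theta^*$. Theorem \ref{main} gives the conclusion. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{many}}. Here $\rho^2\le\tau\le s\rho^2$. The third term of \eqref{rate} is thus between one and $\sqrt2$ times $\rho^2\sqrt{s/M}$, which decreases in $k$ because $a>1/4$. Let $k^*=(Nn/s)^{1/(1+4a)}$ and
$$
R=\rho(k^*)^4=\frac s{M(k^*)}=\frac sN\Big(\frac m{m^*}\Big)^{\frac{4a}{1+4a}} .
$$
The first term of \eqref{rate} is at most $R$ for $k\le k^*$, and the third is at most $\sqrt2R$ for $k\ge k^*$. So $\Psi_s\le\sqrt2R$. If $m\ge m^*$, then $k^*\ge n$ and all three terms are at least $R$ at $k^*$, so $\Psi_s\ge R$. Now apply Theorem \ref{main}, using $4a/(1+4a)>1/2$ and $L\le C\ell$. \hfill$\Box$

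\section{Conclusions}
Up to logarithmic factors, the price of the nonparametric component in a sparse PLM is $\Psi_s$. It has two sources. The response may be confounded along directions that the data reveal, or along a direction too weak to be located. Estimating all the coefficients together lowers the smoothness needed for the oracle rate and raises the number of machines that can be tolerated.

Several questions remain. The bounds on the non-oracle term differ by a factor $\log^5N$, and the tuning uses $\alpha,\gamma,s$ and $\Lambda$. The upper bounds use the law of $T$, and we do not know the rate when its density is unknown and rough. We have not tried to minimize the length of the messages. It would also be valuable to replace Theorem \ref{lowdeg} by a reduction from a standard hard problem.

\appendix
\section*{Appendix. Concentration and Testing Inequalities}

\begin{lem}\label{conc}
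Suppose that Assumptions A--C hold. Let $\mathcal U,\mathcal V$ be fixed sets of complexity at most $r$, where $1\le r\le M_j$. With probability at least $1-e^{-r}-e^{-cM_j}$,
$$
\sup_{u\in\mathcal U,\,v\in\mathcal V}|u'(\hat\Sigma_j-\Sigma_j)v|+\sup_{u\in\mathcal U}|u'(z_j(\bbeta^*)-\bar z_j)|\le C\sqrt{r/M_j}.
$$
The same bound holds with $\tilde\Sigma_j$ in place of $\hat\Sigma_j$.
\end{lem}

\begin{proof}
There are $K=mk_j\ge N$ equally likely cells. Let $\hat M$ be the number that contain at least two of the $N'\ge\lfloor N/2\rfloor$ observations in the half under consideration. Then
$$
\EE\hat M\ge K\tbinom{N'}2K^{-2}(1-1/K)^{N'}\ge cM_j .
$$
The cell counts are negatively associated, so the Chernoff bound applies to $\hat M$ (Dubhashi and Ranjan, 1998). Thus $\hat M\ge cM_j$ with probability at least $1-e^{-cM_j}$.

Condition on such a value of $\hat M$. By symmetry, the cells used form a uniformly random subset of size $\hat M$. Given these cells, the selected observations are independent, each with the conditional law of an observation in its cell.

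Fix $V,W$ with $\psi_2$ norms at most $C$, and let $\phi_Q(t)$ be the moment generating function of \eqref{pair} in the cell $Q$. The moment generating function of the sum is the average of $\prod_Q\phi_Q(t)$ over subsets of size $\hat M$. By Maclaurin's inequality, this is at most $\{K^{-1}\sum_Q\phi_Q(t)\}^{\hat M}$. The latter belongs to a sum of $\hat M$ independent copies of \eqref{pair}, each drawn from a uniformly chosen cell.

In such a copy, both $Z_1$ and $Z_2$ have the marginal law of one observation. Hence \eqref{pair} is sub-exponential with norm at most $C$. Its mean is $\mathcal E_j(V,W)$, by the definition of $\kappa_j$. Bernstein's inequality gives
$$
|\widehat{\mathcal E}_j(V,W)-\mathcal E_j(V,W)|\le C\big(\sqrt{x/M_j}+x/M_j\big)
$$
with conditional probability at least $1-2e^{-x}$.

Apply this with $x=Cr$, $V=u'X$, and $W=v'X$ or $W=f^*(T)+\epsilon$. Let $u$ and $v$ range over $1/4$-nets of the unit balls covering $\mathcal U$ and $\mathcal V$. This makes at most $(9e)^r$ points for each set. A union bound and bilinearity on each pair of subspaces finish the proof.
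\end{proof}

The last lemma is a distance-based form of Fano's inequality, as in Duchi and Wainwright (2013). We write $d_H$ for the Hamming distance.

\begin{lem}\label{fano}
There is an absolute constant $c_0>0$ with the following property. Let $H\ge2$ and $r\ge1$. Suppose that laws $P_\omega$ and vectors $\bbeta_\omega$, indexed by $\omega\in[H]^r$, satisfy
$$
\mathrm{KL}(P_\omega,P_{\tilde\omega})\le c_0r\log H,\qquad
\|\bbeta_\omega-\bbeta_{\tilde\omega}\|_2^2\ge\delta\,d_H(\omega,\tilde\omega)/r .
$$
If $\omega$ is uniform and the data have law $P_\omega$, then every estimator has $\|\bar\bbeta-\bbeta_\omega\|_2^2\ge\delta/32$ with probability at least $1/3$.
\end{lem}

\begin{proof}
Let $\bbeta_{\hat\omega}$ be a nearest point to $\bar\bbeta$. If $\|\bar\bbeta-\bbeta_\omega\|_2^2<\delta/32$, then $d_H(\hat\omega,\omega)<r/8$. Let $p_1$ be the probability of this last event, and let $p_0$ be its probability when $\hat\omega$ and $\omega$ are made independent. In the independent case the number of agreeing coordinates is binomial with parameters $r$ and $1/H$. So $p_0\le1/2$, and
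$$
\log(1/p_0)\ge r\kl(7/8,1/H)\ge cr\log H,
$$
where $\kl$ is the binary divergence. By data processing, $\kl(p_1,p_0)$ is at most the mutual information, which is at most $c_0r\log H$. If $p_1\ge2/3$, then $\kl(p_1,p_0)\ge\kl(2/3,p_0)\ge c\log(1/p_0)$. This is a contradiction for small $c_0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

\'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13.

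Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, F., Ren, Z. and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

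Lv, S. and Lian, H. (2017). Debiased distributed learning for sparse partial linear models in high dimensions. arXiv:1708.05487.

M\"uller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. \emph{Scand. J. Stat.} 42.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.

Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{J. Roy. Statist. Soc. B} 50.

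Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. \emph{Bernoulli} 25.

Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. \emph{Ann. Statist.} 45.

\endgroup
\end{document}
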